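# Bias Correction and Its Limits in Semiparametric Models with Hidden Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent data, bias correction lowers the first-step rate needed for root-$n$ estimation from $n^{1/4}$ to $n^{1/6}$. This paper asks whether the gain survives when the sample contains near-replicates that are not labelled as such. In general it does not. If the data are i.i.d. pairs whose pairing is unknown, the $n^{1/4}$ condition is necessary for every estimator, and the uncorrected plug-in estimator attains the minimax rate. We then find the minimax rate, up to constants, as a function of the number of dependent pairs, the distance between their members, and the share of them that is disclosed. A two-scale estimator attains it. The lower bounds come from a differential equation satisfied by the likelihood. An extension covers unequal smoothness and average derivatives.

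## 1 Introduction

The classical theory of two-step estimators requires the nonparametric step to converge faster than $n^{1/4}$ (Newey, 1994). Two lines of work weaken this requirement. The first uses higher-order expansions. It shows that integral functionals of a $\beta$-smooth density in dimension $d$ are root-$n$ estimable exactly when $\beta\ge d/4$, which corresponds to an $n^{1/6}$ rate (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996; see also Robins et al., 2009). The second removes the biases of kernel plug-in estimators by the jackknife, the bootstrap or an analytical correction (Cattaneo, Crump and Jansson, 2013; Cattaneo and Jansson, 2018; Choi and Yang, 2019).

Choi and Yang (2019, Section 3.1) note a special property of their multi-scale jackknife. It recognizes the singularity bias and the nonlinear bias by their common order $1/(nh^d)$ in the bandwidth $h$. It therefore removes them even from a sample with repeated observations, without being told which ones are repeated. This raises a question: *can any correction do the same when the replicates are inexact?* Such samples arise when a unit is measured twice, or when household identifiers are deleted from a survey.

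Our first result is negative. Suppose the sample consists of i.i.d. pairs. If the pairing is known, an $n^{1/6}$ first step suffices. If it is unknown, uniformly root-$n$ estimation is possible if and only if $\beta\ge d/2$, which is the $n^{1/4}$ condition. Losing the labels thus costs as much as doubling the dimension. If the joint density of the covariates in a pair is bounded in $L^q$, $1\le q\le 2$, the required rate is exactly $n^{1/(2+2q)}$.

Our second result says what restores the gain. Suppose there are at most $M$ dependent pairs, the members of each lie within distance $\delta$, and each is disclosed with probability $u$. For $\beta\ge d/4$, the minimax rate is

$$
n^{-1/2}+\min\Big\{\delta^{2\beta},\ \Big(\frac{M}{n^2\sqrt{1+uM}}\Big)^{2\beta/(2\beta+d)}\Big\}.
$$

The closest earlier work addresses different questions. Källberg and Seleznjev (2013) estimate quadratic functionals from $m$-dependent sequences, whose order is observed. Song (2016) and Leung (2022) conduct inference on means without knowing the dependence structure. Balakrishnan, Kennedy and Wasserman (2023) show that first-order estimators are optimal when no smoothness is assumed, whereas the smoothness is known here. We know of no earlier minimax rate for these functionals under unlabelled clustering.

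We borrow several ideas. That clustering can mimic a random intensity is classical (Bartlett, 1964; Kemp and Kemp, 1966). Our likelihood is a monomer–dimer partition function (Heilmann and Lieb, 1972), and its differential equation is an analogue of the Gaussian identity of Plackett (1954). The quadratic expansion around a pilot follows Laurent (1996). Kernels vanishing at the origin have been used against ties (Cattaneo and Jansson, 2022) and correlated errors (De Brabanter et al., 2011).

Section 2 isolates the bias caused by hidden clusters and shows that it cannot be removed in general. Section 3 gives the optimal procedure and an extension. Section 4 concludes, and the Appendix contains the proofs.

## 2 Semiparametric Estimators with Hidden Clusters

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line and do not depend on $n,h,M,\delta,u$ or the distribution of the data.

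### 2.1 Parameter and sampling scheme

A record is $Z=(X,W)$. The covariate $X$ lies in the unit torus $\mathbb T^d$, which avoids boundary corrections. The vector $W$ lies in a compact set $\mathcal W\subset\mathbb R^p$ and has first coordinate one. If $Z\sim P$ and $X$ has density $f$, define

$$
\gamma(x)=\mathbb E[W\mid X=x]f(x),\qquad \theta=\int\varphi(\gamma(x))\,dx,\qquad \psi(Z)=W^\top\varphi'(\gamma(X)).
$$

**Assumption 1 (Smoothness).** The known function $\varphi$ is infinitely differentiable with compact support. The function $\gamma$ takes values in a given open set $\mathcal O$ and has Hölder norm $\|\gamma\|_{C^\beta}\le R$.

The optimal rate for estimating $\gamma$ is $n^{-r}$, where

$$
r=\frac{\beta}{2\beta+d}.
$$

Thus $r\ge1/4$ means $\beta\ge d/2$, and $r\ge1/6$ means $\beta\ge d/4$. The next assumption excludes linear functionals and is needed only for lower bounds.

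**Assumption 2 (Curvature).** There are a law $\nu$ on $\mathcal W$ and a measurable $s:\mathcal W\to[-1,1]$ such that $\gamma_*=\int w\,d\nu$ and $v=\int ws(w)\,d\nu$ satisfy $\gamma_*\in\mathcal O$, $\|\gamma_*\|<R$ and $v^\top\varphi''(\gamma_*)v\ne0$.

**Example 1 (Average Density).** Take $W=1$ and $\varphi(t)=t^2$ on $[0,R]$.

**Example 2 (Average Treatment Effect).** With a binary treatment $D$ and outcome $Y$, take $W=(1,D,DY,(1-D)Y)$ and $\varphi(t)=t_1\{t_3/t_2-t_4/(t_1-t_2)\}$ on a bounded set $\mathcal O$ where the denominators are bounded away from zero. When $\nu$ charges all four values of $W$, the possible vectors $v$ fill a neighborhood of zero, so the curvature condition holds.

**Assumption 3 (Hidden Clusters).** The indices $1,\dots,n$ are partitioned into unknown clusters of size at most $m$, where $m\ge2$ is fixed. Different clusters are independent. Each $X_i$ has a density bounded by $R$. The law $P$ is that of a record drawn at random from $Z_1,\dots,Z_n$.

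Dependence within a cluster is unrestricted. The records need not be identically distributed, so having a replicate may be related to the value of a record. A *link* is an unordered pair of distinct indices in the same cluster.

### 2.2 Quadratic approximation and the link bias

Let $K$ be a smooth kernel of order greater than $2\beta$, supported in the annulus $\{1<|x|<2\}$. A suitable polynomial times a bump function will do. Write

$$
\hat\gamma_h(x)=\frac1n\sum_{i=1}^nW_iK_h(x-X_i),\qquad K_h=h^{-d}K(\cdot/h).
$$

Take the pilot $\tilde\gamma=\hat\gamma_{h_0}$ with $h_0=n^{-1/(2\beta+d)}$, and define the two-scale estimator

$$
\hat\theta(h)=\int\Big\{\varphi(\tilde\gamma)+\varphi'(\tilde\gamma)^\top\Big(\frac{\hat\gamma_h+\hat\gamma_{3h}}2-\tilde\gamma\Big)+\frac12(\hat\gamma_h-\tilde\gamma)^\top\varphi''(\tilde\gamma)(\hat\gamma_{3h}-\tilde\gamma)\Big\}.
$$

We do not split the sample, because without labels the folds would not be independent. Records $i$ and $l$ contribute the following term to the product of the two scales:

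$$
H_{il}=\frac1{2n^2}\int K_h(x-X_i)K_{3h}(x-X_l)\,W_i^\top\varphi''(\tilde\gamma(x))W_l\,dx .
$$

The supports of $K_h$ and $K_{3h}$ are separated, so

$$
|H_{il}|\le Cn^{-2}h^{-d}\,\mathbf 1\{h<|X_i-X_l|<8h\}. \tag{2.1}
$$

In particular $H_{ii}=0$. What remains is the *link bias*

$$
\mathcal B^{\mathtt{LK}}=\sum_{\text{links }\{i,l\}}(H_{il}+H_{li}).
$$

**Lemma 1.** *Suppose Assumptions 1 and 3 hold, and let $L_n=n^{-1}\sum_i\{\psi(Z_i)-\mathbb E\psi(Z_i)\}$. For $0<h\le mh_0$,*

$$
\mathbb E\big|\hat\theta(h)-\theta-L_n-\mathcal B^{\mathtt{LK}}\big|\le C\big(h^{2\beta}+n^{-1}h^{-d/2}+n^{-3r}\big).
$$

If the links were known, we could subtract $\mathcal B^{\mathtt{LK}}$ and take $h=n^{-2/(4\beta+d)}$. This would give the root-$n$ rate for all $r\ge1/6$.

### 2.3 A bias that cannot be corrected

By (2.1), the link bias depends on how many linked records lie at distance about $h$. It need not be a power of $h$, so jackknife weights have nothing fixed to cancel. The next theorem shows that no other method succeeds either.

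For a class $\mathcal Q$ of sampling distributions, let

$$
\mathcal R_n(\mathcal Q)=\inf_{\hat\theta}\sup_{\mathcal Q}\mathbb E|\hat\theta-\theta|.
$$

For even $n$ and $q\in[1,2]$, let $\mathcal Q_q$ be the class in which the records form $n/2$ i.i.d. exchangeable pairs with unknown pairing, their common marginal satisfies Assumption 1, and the two covariates in a pair have a joint density with $L^q$ norm at most 2. For $q=1$ the norm bound is vacuous.

**Theorem 2 (Unlabelled pairs).** *Under Assumptions 1 and 2,*

$$
\mathcal R_n(\mathcal Q_q)\ge c\big(n^{-1/2}+n^{-2\beta/(2\beta+d/q)}\big).
$$

*This rate is attained if $r\ge1/6$ or $q=1$. Hence*

$$
\mathcal R_n(\mathcal Q_q)=O(n^{-1/2})\quad\Longleftrightarrow\quad r\ge\frac1{2+2q}.
$$

*For $q=1$ and every $\beta>0$, the uncorrected estimator $\int\varphi(\tilde\gamma)$ attains the minimax rate $n^{-1/2}+n^{-2r}$.*

**Remark 1.** When $q=1$, no jackknife, bootstrap or higher-order correction improves the worst-case rate of the plug-in estimator, even by a logarithm. On the $L^q$ scale, $q=2$ is the weakest restriction that preserves the whole range $r\ge1/6$.

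**Remark 2.** The proof perturbs the marginal law in each small cube with two coefficients $a,b$, and the dependence within pairs with a third coefficient $c$. Summed over the unknown links, the likelihood satisfies $\partial_c\Lambda=\partial_a\partial_b\Lambda$. The parameter $\theta$ contains the product $ab$ and does not involve $c$, so it violates this equation. Integration by parts then gives two bounded priors that produce the same distribution of the data but different values of $\theta$.

## 3 Bias-Robust Inference

### 3.1 Links that are few, close or partly disclosed

**Assumption 4 (Link Information).** There are at most $M$ links, where $1\le M\le mn$. Linked records satisfy $|X_i-X_l|\le\delta$ almost surely, where $\delta\in[0,\infty]$. Each link is disclosed with probability $u\in[0,1]$, independently of the data and of the other links. The numbers $M,\delta,u$ are known and may depend on $n$.

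Let $\mathcal Q(M,\delta,u)$ be the class defined by Assumptions 1, 3 and 4. Put

$$
\varepsilon=\frac{M}{n^2\sqrt{1+uM}},\qquad h_*=\min\{\delta,\varepsilon^{1/(2\beta+d)}\},\qquad \Delta_n=h_*^{2\beta}.
$$

Take $h=\max\{h_*,n^{-2/(4\beta+d)}\}$ and define $\hat\theta=\hat\theta(h)-\widehat{\mathcal B}^{\mathtt{LK}}$. Here $\widehat{\mathcal B}^{\mathtt{LK}}=0$ if $uM<1$, and otherwise

$$
\widehat{\mathcal B}^{\mathtt{LK}}=\frac1u\sum_{\text{disclosed links }\{i,l\}}(H_{il}+H_{li}).
$$

**Theorem 3 (Two-scale estimator).** *Under Assumptions 1, 3 and 4,*

$$
\mathbb E|\hat\theta-\theta-L_n|\le C\big(\Delta_n+n^{-4\beta/(4\beta+d)}+n^{-3r}\big).
$$

*If $r>1/6$, $\sqrt n\Delta_n\to0$ and $\sigma_n^2=n\operatorname{Var}(L_n)$ is bounded away from zero, then*

$$
\sqrt n(\hat\theta-\theta)/\sigma_n\xrightarrow{\mathscr L}\mathcal N(0,1).
$$

*In that case, let $\hat\sigma^2$ be the sample variance of $W_i^\top\varphi'(\tilde\gamma(X_i))$. The normal confidence interval with standard error $\hat\sigma\sqrt{m/n}$ has asymptotic coverage at least its nominal level.*

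**Theorem 4 (Minimax rate).** *Under Assumptions 1 and 2, if $r\ge1/6$, then*

$$
c\,(n^{-1/2}+\Delta_n)\le\mathcal R_n\big(\mathcal Q(M,\delta,u)\big)\le C\,(n^{-1/2}+\Delta_n).
$$

For $1/6\le r<1/4$, Theorem 4 gives the exact amount of each kind of information that is needed.

| Information | Other parameters | Root-$n$ estimation is possible iff |
|---|---|---|
| Links are close | $M\asymp n$, $u=0$ | $\delta\lesssim n^{-1/(4\beta)}$ |
| Links are few | $\delta=\infty$, $u=0$ | $M\lesssim n^{2-1/(4r)}$ |
| Some links are disclosed | $M\asymp n$, $\delta=\infty$ | $uM\gtrsim n^{1/(2r)-2}$ |

**Example 3 (Average Density Continued).** For a Lipschitz density in dimension three, $r=1/5$, and the best rate with unlabelled pairs is $n^{-2/5}$. The root-$n$ rate returns if replicates lie within $n^{-1/4}$ of each other, if there are at most $n^{3/4}$ of them, or if about $n^{1/2}$ random links are disclosed. In the first case a ball of radius $n^{-1/4}$ still contains about $n^{1/4}$ unrelated records, so proximity does not identify the replicates.

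### 3.2 Extension to unequal smoothness and derivatives

Now let $W=(W_1,W_2)$ be bounded, with neither coordinate required to equal one. Consider

$$
\theta=\int\gamma_1\,\partial^\alpha\gamma_2
$$

for a multi-index $\alpha$. The density-weighted average derivative has $W=(-2Y,1)$ and $|\alpha|=1$.

Define $\mathcal Q'$ like $\mathcal Q_1$, with Assumption 1 replaced by $f\le R$ and $\|\gamma_l\|_{C^{\beta_l}}\le R$, where $R>1$ and $\beta_1,\beta_2>|\alpha|$.

**Theorem 5 (Bilinear functionals).** *Suppose that, for some law $\nu$ on $\mathcal W$, the coordinates $w_1,w_2$ are linearly independent in $L^2(\nu)$ and have means in $(-R,R)$. Then*

$$
\mathcal R_n(\mathcal Q')\asymp n^{-1/2}+n^{-(\beta_1+\beta_2-|\alpha|)/(\beta_1+\beta_2+d)}.
$$

*Root-$n$ estimation is therefore possible if and only if $\beta_1+\beta_2\ge d+2|\alpha|$. If the pairing is known, $\beta_1+\beta_2\ge d/2+2|\alpha|$ suffices.*

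For $\alpha=0$, the usual product-rate condition requires the geometric mean of $\beta_1$ and $\beta_2$ to be at least $d/2$. Under hidden pairs, the exact requirement is that their arithmetic mean be at least $d/2$.

## 4 Conclusion

Corrections that go below the $n^{1/4}$ rate rely on information about which records are dependent. Without it, the classical condition is necessary, even for clusters of size two. Theorem 4 determines how much information is enough. We have not treated links that are audited after inspecting the data, the full range of rates for $r<1/6$, or finite-sample performance.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We use a standard bias bound. If $f_1,f_2$ have bounded $C^{b_1},C^{b_2}$ norms and $K$ has order $N>b_1+b_2$, then

$$
\Big|\int f_1(K_h*f_2-f_2)\Big|\le Ch^{b_1+b_2}. \tag{A.1}
$$

Indeed, the Fourier coefficients of $f_l$ at frequencies of order $2^j$ have $\ell^2$ norm at most $C2^{-jb_l}$. The left side is thus at most $C\sum_j2^{-j(b_1+b_2)}\min\{1,(2^jh)^N\}$.

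For a cluster $G$ and $b\in\{h,3h,h_0\}$, let $\hat\gamma_{b,G}$ be the part of $\hat\gamma_b$ that comes from $G$. Then

$$
\sup_x|\hat\gamma_{b,G}(x)|\le\frac C{nb^d},\qquad \int|\hat\gamma_{b,G}|\le\frac Cn,\qquad \sup_x\mathbb E|\hat\gamma_{b,G}(x)|\le\frac Cn. \tag{A.2}
$$

The same bounds hold for $\xi_{b,G}=\hat\gamma_{b,G}-\mathbb E\hat\gamma_{b,G}$. Write

$$
\bar\gamma_b=K_b*\gamma,\qquad \xi_b=\hat\gamma_b-\bar\gamma_b=\sum_G\xi_{b,G},\qquad \bar\gamma=\tfrac12(\bar\gamma_h+\bar\gamma_{3h}),
$$

and $\kappa=1/(nh_0^d)=n^{-2r}$. We have $\|\bar\gamma_b-\gamma\|_\infty\le Cb^\beta$. Independence of the clusters and (A.2) give

$$
\sup_x\mathbb E|\tilde\gamma(x)-\gamma(x)|^4\le C\kappa^2. \tag{A.3}
$$

This remains true if the terms of one or two clusters are deleted from $\tilde\gamma$, or if $\gamma$ is replaced by $\bar\gamma_h$, $\bar\gamma_{3h}$ or $\bar\gamma$.

Substitute $\hat\gamma_b=\bar\gamma_b+\xi_b$ for $b=h,3h$. This gives $\hat\theta(h)=T_0+T_1+T_2$, where $T_j$ has degree $j$ in $(\xi_h,\xi_{3h})$.

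**The term $T_0$.** By symmetry of $\varphi''$,

$$
(\bar\gamma_h-\tilde\gamma)^\top\varphi''(\tilde\gamma)(\bar\gamma_{3h}-\tilde\gamma)=(\bar\gamma-\tilde\gamma)^\top\varphi''(\tilde\gamma)(\bar\gamma-\tilde\gamma)+O(h^{2\beta}).
$$

Taylor's theorem and (A.3) give $\mathbb E|T_0-\int\varphi(\bar\gamma)|\le C(h^{2\beta}+\kappa^{3/2})$. Since $\varphi'(\gamma)$ has bounded $C^\beta$ norm, (A.1) gives

$$
\int\varphi(\bar\gamma)-\theta=\int\varphi'(\gamma)^\top(\bar\gamma-\gamma)+O(h^{2\beta})=O(h^{2\beta}).
$$

**The term $T_1$.** We treat the part containing $\xi_h$, the other being symmetric. It equals $\frac12\int\{\varphi'(\bar\gamma_{3h})+D\}^\top\xi_h$, where $D(x)=\Phi_x(\tilde\gamma(x))$ and

$$
\Phi_x(t)=\varphi'(t)+\varphi''(t)(g-t)-\varphi'(g),\qquad g=\bar\gamma_{3h}(x).
$$

The integral $\int\varphi'(\bar\gamma_{3h})^\top\xi_h$ is the centered sample mean of a function uniformly within $Ch^\beta$ of $\psi$. Its $L^2$ distance from $L_n$ is at most $Cn^{-1/2}h^\beta\le C(h^{2\beta}+n^{-1})$.

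For the part containing $D$, note that

$$
|\Phi_x(t)|\le C|t-g|^2,\qquad |\Phi_x(t+y)-\Phi_x(t)|\le C|y|(|t-g|+|y|). \tag{A.4}
$$

Let $D^G$ and $D^{GG'}$ denote $D$ with the indicated clusters deleted from the pilot. By (A.2)–(A.4) and independence,

$$
\sum_G\mathbb E\int|D-D^G|\,|\xi_{h,G}|\le C\kappa^{3/2}.
$$

The same bounds give, uniformly in $x$,

$$
\mathbb E|D^G|^2\le C\kappa^2,\qquad \mathbb E|D^G-D^{GG'}|^2\le C\kappa^2/n.
$$

Set $Y_G=\int(D^G)^\top\xi_{h,G}$ and $Y_G^{G'}=\int(D^{GG'})^\top\xi_{h,G}$. Both have mean zero given the clusters other than $G$, and the second does not involve $G'$. Hence, for $G\ne G'$,

$$
\mathbb E[Y_GY_{G'}]=\mathbb E[(Y_G-Y_G^{G'})(Y_{G'}-Y_{G'}^G)].
$$

The Cauchy–Schwarz inequality with weight $|\xi_{h,G}|$ gives $\mathbb EY_G^2\le C\kappa^2/n^2$ and $\mathbb E(Y_G-Y_G^{G'})^2\le C\kappa^2/n^3$. So $\mathbb E(\sum_GY_G)^2\le C\kappa^2/n\le C\kappa^3$. Altogether,

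$$
\mathbb E|T_1-L_n|\le C(h^{2\beta}+n^{-1}+\kappa^{3/2}).
$$

**The term $T_2$.** We have

$$
T_2=\frac12\sum_{G,G'}\int\xi_{h,G}^\top\varphi''(\tilde\gamma)\xi_{3h,G'}.
$$

By (A.2), dropping the centering changes each term with $G=G'$ by $O(n^{-2})$. Since $H_{ii}=0$, these terms sum to $\mathcal B^{\mathtt{LK}}+O(n^{-1})$.

For $G\ne G'$, write each entry of $\varphi''(t)$ as $\int e^{\mathrm i\omega^\top t}\mu(\omega)\,d\omega$ with $\mu$ rapidly decreasing. Fix a coordinate of $\xi_h$ and one of $\xi_{3h}$, keeping the same notation, and put

$$
U_\omega=\sum_{G\ne G'}\int e^{\mathrm i\omega^\top\tilde\gamma(x)}\xi_{h,G}(x)\xi_{3h,G'}(x)\,dx.
$$

Expand $\mathbb E|U_\omega|^2$ as an integral over $(x,y)$ of a sum over four clusters. The exponential factor is $\prod_GE_G$, where

$$
E_G=\exp\{\mathrm i\omega^\top(\hat\gamma_{h_0,G}(x)-\hat\gamma_{h_0,G}(y))\}.
$$

Each expectation therefore factors over clusters. A cluster carries at most two of the four $\xi$ factors, one at $x$ and one at $y$.

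- A cluster carrying none contributes a factor of modulus at most one.
- A cluster carrying one contributes at most $C|\omega|\kappa/n$, because $\xi$ is centered and $|E_G-1|\le C|\omega|\kappa$. The sum over such clusters is at most $\tau=C|\omega|\kappa$.
- A cluster carrying two contributes at most $\mathbb E[S_G(x)S_G(y)]$, where $S_G=|\xi_{h,G}|+|\xi_{3h,G}|$. By (A.2), the sum $V(x,y)$ of these terms satisfies $V\le C/(nh^d)$ and $\iint V\le C/n$.

It follows that

$$
\mathbb E|U_\omega|^2\le\iint(\tau^4+4\tau^2V+2V^2)\le C(|\omega|^4\kappa^4+n^{-2}h^{-d}).
$$

Taking square roots and integrating against $|\mu|$ gives $\mathbb E|T_2-\mathcal B^{\mathtt{LK}}|\le C(\kappa^2+n^{-1}h^{-d/2})$. The three bounds together prove the lemma. ∎

### A.2 Proof of Theorem 3 and of the upper bounds in Theorems 2 and 4

The bandwidth in Theorem 3 satisfies $h\le mh_0$ and $n^{-1}h^{-d/2}\le h^{2\beta}$. If $h\ge\delta$, then $\mathcal B^{\mathtt{LK}}=\widehat{\mathcal B}^{\mathtt{LK}}=0$ by (2.1).

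Suppose instead that $h<\delta$, so that $h^{2\beta+d}\ge\varepsilon$. When $uM<1$, use $|\mathcal B^{\mathtt{LK}}|\le CMn^{-2}h^{-d}$. When $uM\ge1$, the correction is unbiased for $\mathcal B^{\mathtt{LK}}$ given the data, with conditional variance at most $C(M/u)n^{-4}h^{-2d}$. In both cases,

$$
\mathbb E|\widehat{\mathcal B}^{\mathtt{LK}}-\mathcal B^{\mathtt{LK}}|\le C\varepsilon h^{-d}\le Ch^{2\beta}.
$$

Lemma 1 now gives the first claim of Theorem 3. Since $\mathbb E|L_n|\le Cn^{-1/2}$, it also gives the upper bound in Theorem 4.

Asymptotic normality follows from Lindeberg's theorem, as the cluster sums of $\psi$ are independent and bounded. Cauchy–Schwarz within clusters gives $\sigma_n^2\le m\operatorname{Var}_P\psi$. Deleting the cluster of $i$ and using (A.3) gives $\mathbb E|\tilde\gamma(X_i)-\gamma(X_i)|\le C\kappa^{1/2}$. Hence $\hat\sigma^2-\operatorname{Var}_P\psi\to0$ in probability, which proves the coverage claim.

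In $\mathcal Q_q$, Hölder's inequality bounds the probability that two linked covariates lie within $8h$ by $Ch^{d(1-1/q)}$. Thus $\mathbb E|\mathcal B^{\mathtt{LK}}|\le Cn^{-1}h^{-d/q}$. For $r\ge1/6$, apply Lemma 1 with $h=n^{-1/(2\beta+d/q)}$.

For $q=1$ and any $\beta$, write

$$
\int\varphi(\tilde\gamma)-\theta=\int\varphi'(\gamma)^\top(\tilde\gamma-\gamma)+O\Big(\int|\tilde\gamma-\gamma|^2\Big).
$$

The first term has variance $O(n^{-1})$ and, by (A.1), mean $O(n^{-2r})$. The second has mean $O(n^{-2r})$ by (A.3). ∎

### A.3 Two priors that the data cannot distinguish

Let $P_*$ be the product of the uniform law and $\nu$. For an integer $1/h$, divide the torus into $k=h^{-d}$ cubes $I_j=x_j+[0,h)^d$. For $l=1,2$, take a smooth $\chi_l$ with compact support in $(0,1)^d$ and integral zero, and a function $s_l$ on $\mathcal W$. Assume all four functions are bounded by one, and put

$$
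e_{lj}(z)=\chi_l\big((x-x_j)/h\big)s_l(w),\qquad e_j(z,z')=e_{1j}(z)e_{2j}(z')+e_{2j}(z)e_{1j}(z').
$$

Fix $A_1,A_2,\eta\in(0,1/4]$. For parameters $(a_j,b_j,c_j)\in[-1,1]^3$, define

$$
F(z)=1+\sum_j\{A_1a_je_{1j}(z)+A_2b_je_{2j}(z)\},
$$

$$
\Gamma(z,z')=k\sum_j\big[\mathbf 1\{x,x'\in I_j\}+\eta c_je_j(z,z')\big].
$$

These are probability densities relative to $P_*$ and $P_*\otimes P_*$. The density $\Gamma$ is symmetric, has both marginals equal to $P_*$, and puts its two covariates in the same cube.

For $\zeta>0$, the *matching experiment* is as follows. Draw a set $\mathcal M$ of disjoint pairs from $\{1,\dots,n\}$ with probability $\zeta^{|\mathcal M|}/N_n$, where $N_n$ is the normalizing constant. Independently draw each pair in $\mathcal M$ from $\Gamma$ and each remaining record from $F$. Disclose each pair with probability $u<1$. A given pair belongs to $\mathcal M$ with probability $\zeta N_{n-2}/N_n\le\zeta$, so

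$$
\mathbb E|\mathcal M|\le\zeta n^2/2. \tag{A.5}
$$

Fix a smooth probability density $\rho(a,b,c)$ with compact support in $(-1,1)^3$, and let $\varsigma=\partial_a\partial_b\rho+\partial_c\rho$. For every smooth $g$, integration by parts gives

$$
\int g\,\varsigma=\int(\partial_a\partial_bg-\partial_cg)\,\rho. \tag{A.6}
$$

In particular $\int\varsigma=0$ and $\int ab\,\varsigma=1$. The positive and negative parts of $\varsigma$ therefore have the same positive mass, say $1/\epsilon_0$. Let $\Pi_\pm$ be the probability laws with densities $\epsilon_0\varsigma^\pm$. By (A.6),

$$
(\Pi_+-\Pi_-)[ab]=\epsilon_0,\qquad (\Pi_+-\Pi_-)[(a+b)^2]=2\epsilon_0. \tag{A.7}
$$

**Lemma 6.** *Suppose $A_1A_2=(1-u)\zeta k\eta$. Let $Q_\pm$ be the law of the records and disclosed links in the matching experiment when the $(a_j,b_j,c_j)$ are i.i.d. from $\Pi_\pm$. Then*

$$
\operatorname{TV}(Q_+,Q_-)\le2\eta n\sqrt{u\zeta}.
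$$

*In particular, $Q_+=Q_-$ when $u=0$.*

*Proof.* For a set $S$ of indices, define

$$
\Lambda_S=\sum_{\mathcal N}\ \prod_{\{i,l\}\in\mathcal N}(1-u)\zeta\,\Gamma(z_i,z_l)\prod_{i\in S\text{ not covered by }\mathcal N}F(z_i),
$$

where $\mathcal N$ runs over sets of disjoint pairs in $S$. Each factor is affine in the parameters. Differentiating in $c_j$ selects one matched pair, while differentiating in $a_j$ and $b_j$ selects two distinct unmatched indices. With

$$
\Sigma_j=\sum_{\{i,l\}\subset S}e_j(z_i,z_l)\Lambda_{S\setminus\{i,l\}},
$$

this gives

$$
\partial_{c_j}\Lambda_S=(1-u)\zeta k\eta\,\Sigma_j=A_1A_2\,\Sigma_j=\partial_{a_j}\partial_{b_j}\Lambda_S.
$$

By (A.6), replacing $\Pi_+$ by $\Pi_-$ in one cube leaves the prior mean of $\Lambda_S$ unchanged. Doing so cube by cube shows that $\Lambda_S$ has the same mean under both product priors.

The likelihood of the records and a disclosed set $\mathcal D$ is

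$$
N_n^{-1}\,\Lambda_S\prod_{\{i,l\}\in\mathcal D}u\zeta\,\Gamma(z_i,z_l),
$$

where $S$ consists of the indices not covered by $\mathcal D$. Modify the experiment by drawing the disclosed pairs from $\Gamma_0$, the version of $\Gamma$ with all $c_j=0$. The parameters then enter only through $\Lambda_S$, so the two modified mixtures coincide.

Since $|\Gamma/\Gamma_0-1|\le2\eta$ on the support of $\Gamma_0$, the Kullback–Leibler divergence of the original experiment from the modified one is at most $4\eta^2\mathbb E|\mathcal D|\le2\eta^2u\zeta n^2$, for all parameter values. Pinsker's inequality and the triangle inequality finish the proof. ∎

The next lemma transfers this to identically distributed pairs.

**Lemma 7.** *Let $n$ be even, $u=0$ and $\pi=2\mathbb E|\mathcal M|/n\le\zeta n$. Draw $n/2$ i.i.d. pairs from $\pi\Gamma+(1-\pi)F\otimes F$ and shuffle the records uniformly. The resulting law is within $3\zeta n$ of that of the matching experiment in total variation.*

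*Proof.* Given the number of pairs drawn from $\Gamma$, the two experiments agree. It suffices to compare $J=|\mathcal M|$ with a $\operatorname{Bin}(n/2,\pi)$ variable.

Counting matchings gives $(j+1)\mathbb P(J=j+1)=t(j)\mathbb P(J=j)$, where $t(j)=\zeta\binom{n-2j}2$. Thus

$$
\mathbb E[Jg(J)]=\mathbb E[t(J)g(J+1)]
$$

for every $g$. In particular, $\mu:=\mathbb EJ=\mathbb Et(J)$. Because $t$ is nonincreasing, $\mathbb E[J(J-1)]=\mathbb E[Jt(J)]\le\mu^2$, so $\operatorname{Var}J\le\mu$. Because $t$ is $2\zeta n$-Lipschitz, $\mathbb E|t(J)-\mu|\le2\zeta n\sqrt\mu$.

We use two facts from Barbour, Holst and Janson (1992, Chapter 1). First, for each set $B$, the equation $\mu g(j+1)-jg(j)=\mathbf 1_B(j)-\operatorname{Poi}(\mu)(B)$ has a solution with $|g|\le\mu^{-1/2}$. Second, $\operatorname{TV}(\operatorname{Bin}(N,\pi),\operatorname{Poi}(N\pi))\le\pi$. The first gives

$$
|\mathbb P(J\in B)-\operatorname{Poi}(\mu)(B)|=\big|\mathbb E[(\mu-t(J))g(J+1)]\big|\le2\zeta n.
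$$

The second adds at most $\zeta n$. ∎

### A.4 Proof of the lower bounds in Theorems 2 and 4

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose two priors give data laws within total variation $0.1$. Suppose also that, with probability at least $0.95$, each gives a member of the model with $\theta$ on its own side of a fixed interval of length $2\tau$. Comparing an estimator with the midpoint defines a test whose two error probabilities sum to at least $0.9$. So the estimator errs by at least $\tau$ with probability at least $0.4$ at some member of the model.

Take $s_1=s_2=s$, $\chi_1=\chi_2=\chi\ne0$ and $A_1=A_2=A=\epsilon_2h^\beta$. We choose a small constant $\epsilon_1$ below, and then $\epsilon_2$ small relative to $\epsilon_1$.

**The parametric term.** Consider independent records with density $1+t\chi(x)s(w)$ relative to $P_*$. For small $t$ these belong to both models. By Assumption 2, $\theta$ has a nonzero second derivative at $t=0$, hence a nonzero first derivative at some small $t_0$. Testing $t_0$ against $t_0+cn^{-1/2}$ gives the lower bound $cn^{-1/2}$.

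**Separation.** If the record law has density $1-\lambda+\lambda F$ with $\lambda\in[0,1]$, then

$$
\gamma(x)=\gamma_*+\lambda Av\sum_j(a_j+b_j)\chi\big((x-x_j)/h\big).
$$

This satisfies Assumption 1 when $\epsilon_2$ is small. Since $\int\chi=0$,

$$
\theta=\varphi(\gamma_*)+\frac{A^2}2\,v^\top\varphi''(\gamma_*)v\,\|\chi\|_2^2\cdot\frac{\lambda^2}k\sum_j(a_j+b_j)^2+O(A^3).
$$

As $h\to0$, the average $k^{-1}\sum_j(a_j+b_j)^2\in[0,4]$ is within $\epsilon_0/4$ of its prior mean with probability tending to one. If $\lambda^2\ge1-\epsilon_0/8$, the factor $\lambda^2$ moves it by at most $\epsilon_0/2$. By (A.7), the two priors then separate $\theta$ by at least $ch^{2\beta}$.

**Theorem 4.** If $u>1/2$, then $\Delta_n\le Cn^{-3r}\le Cn^{-1/2}$ and the parametric term suffices. It also suffices if $\delta=0$. Otherwise set

$$
1/h=\lceil\sqrt d/h_*\rceil,\qquad \zeta=\frac{\epsilon_1M}{n^2},\qquad \eta=\frac{A^2}{(1-u)\zeta k}.
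$$

Then $h\asymp h_*\to0$, and linked covariates lie within $\sqrt d\,h\le\delta$. Each covariate has density at most $1+2A\le R$. Since $h^{2\beta+d}\le\varepsilon$,

$$
\eta\le\frac{2\epsilon_2^2}{\epsilon_1\sqrt{1+uM}}\le\frac1{4\sqrt{1+uM}}.
$$

Lemma 6 gives $\operatorname{TV}(Q_+,Q_-)\le\sqrt{\epsilon_1}/2$.

Treat $\mathcal M$ as part of the parameter, so that $\lambda=1-2|\mathcal M|/n$. By (A.5), $M\le mn$ and Markov's inequality, a small $\epsilon_1$ ensures that $|\mathcal M|\le M$ and $\lambda^2\ge1-\epsilon_0/8$ with probability at least $0.99$. On this event the distribution belongs to $\mathcal Q(M,\delta,u)$. The risk is therefore at least $ch^{2\beta}\ge c\Delta_n$.

**Theorem 2.** Set

$$
u=0,\qquad 1/h=\lceil n^{1/(2\beta+d/q)}\rceil,\qquad \zeta=\frac{\epsilon_1k^{1/q-1}}n,\qquad \eta=\frac{A^2}{\zeta k}\le\frac{\epsilon_2^2}{\epsilon_1}\le\frac14.
$$

Use the i.i.d. pairs of Lemma 7. The shuffle amounts to a uniform prior on the pairing. The joint density of the covariates in a pair has $L^q$ norm at most

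$$
\tfrac32\pi k^{1-1/q}+(1+2A)^2\le\tfrac32\epsilon_1+(1+2A)^2\le2,
$$

so the distribution belongs to $\mathcal Q_q$. Here $\lambda=1-\pi\ge1-\epsilon_1$. By Lemmas 6 and 7, the two mixtures are within $6\epsilon_1$ in total variation. For small $\epsilon_1$, the risk is at least $ch^{2\beta}\ge cn^{-2\beta/(2\beta+d/q)}$. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Let $K$ have order greater than $\beta_1+\beta_2$, and use

$$
\frac1{n^2}\sum_{i,l}W_{1i}W_{2l}\,\partial^\alpha K_h(X_i-X_l).
$$

The terms with $i$ and $l$ in the same pair, including $i=l$, total $O(n^{-1}h^{-d-|\alpha|})$. The rest is $1-2/n$ times a second-order U-statistic in the $n/2$ pairs. By (A.1), the mean of this U-statistic is $\theta+O(h^{\beta_1+\beta_2-|\alpha|})$. Its first projection is bounded because $\beta_1,\beta_2>|\alpha|$, and its kernel has second moment $O(h^{-d-2|\alpha|})$. The risk is thus at most

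$$
C\big(n^{-1/2}+h^{\beta_1+\beta_2-|\alpha|}+n^{-1}h^{-d/2-|\alpha|}+n^{-1}h^{-d-|\alpha|}\big).
$$

Take $h=n^{-1/(\beta_1+\beta_2+d)}$. If the pairing is known, delete the within-pair terms. The last term then disappears, and $h=n^{-1/(\beta_1+\beta_2+d/2)}$ gives the final claim.

**Lower bound.** By linear independence, there are $s_1,s_2$ bounded by one such that $\int w_ls_{l'}\,d\nu$ is nonzero exactly when $l=l'$. Take $\chi_2\ne0$, and let $\chi_1$ be a small positive multiple of $\partial^\alpha\chi_2$. Set

$$
u=0,\qquad 1/h=\lceil n^{1/(\beta_1+\beta_2+d)}\rceil,\qquad A_l=\epsilon_2h^{\beta_l},\qquad \zeta=\frac{\epsilon_1}n,\qquad \eta=\frac{A_1A_2}{\zeta k}\le\frac14.
$$

The pairs of Lemma 7 belong to $\mathcal Q'$, and the two mixtures are within $6\epsilon_1$ in total variation. For a constant $\theta_*$ and a constant $C_*\ne0$,

$$
\theta=\theta_*+C_*(1-\pi)^2A_1A_2h^{-|\alpha|}\cdot\frac1k\sum_ja_jb_j.
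$$

By (A.7) and the law of large numbers, the priors separate $\theta$ by $ch^{\beta_1+\beta_2-|\alpha|}$. The parametric term follows as in Section A.4, using the densities $1+t(\chi_1s_1+\chi_2s_2)$. ∎
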